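\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}

\title{Identifiability and Riemannian Gradient Flows\\ of Deep ReLU Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the function computed by a randomly initialized deep ReLU convolutional network determines its parameters, and with them a Riemannian metric for which training is a gradient flow on function space. Consider networks with $c$ hidden channels that downsample at regular intervals. With high probability they are identifiable as soon as the input has $C\log c$ channels, up to depth $\exp(c/\log^{10}c)$. This fails with fewer than $(\log c)/C$ input channels, and it fails at depth $e^{Cc}$. For stride one and depth $H\le c^{1/10}$, the threshold for the number of input channels is again of order $\log c$ on signals of dimension $D\ge2$. For $D=1$ it is $H\log c$, up to a factor $\log H$. Below these channel thresholds, the function and the conserved quantities do not determine the neural tangent kernel.
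\end{abstract}

\section{INTRODUCTION}

Training acts on the parameters of a network, while the object being learned is a function. It is therefore natural to ask whether the function obeys an equation of its own. For fully connected linear networks with balanced initialization, it follows a Riemannian gradient flow \citep{arora,bah}. \citet{akr} discovered that linear convolutional networks need no balancedness if the strides exceed one or the signals have dimension at least two. The reason is that the end-to-end filter factors in an essentially unique way. One-dimensional networks of stride one are the exception. They also treated ReLU networks with a single hidden channel in one hidden layer, and asked whether such principles hold for practical nonlinear networks.

We answer this question for deep ReLU convolutional networks with many channels and with biases. The nonlinear counterpart of unique factorization is identifiability, and it is not a generic property. A channel can be switched off, or switched on, for all inputs, and this happens on open sets of parameters. Depth works against identifiability, because ReLU layers make the features of different inputs more and more alike. The question is thus which architectures are identifiable at the parameters from which training starts.

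The answer divides the architectures as in the linear theory, although for a different reason. After $l$ layers the angles between features have shrunk to order $1/l$. A receptive field with $n$ coordinates compensates by a factor $\sqrt n$. Depth therefore costs no additional input channels when the receptive field grows at least like $l^2$. This is the case for strides larger than one and for $D\ge2$, and it is not the case for $D=1$ with stride one.

\subsection{Gradient flow for convolutional ReLU networks}

Fix a signal dimension $D\ge1$ and a filter size $k\ge2$. Let $T=\{0,\dots,k-1\}^D$ be the set of taps and $N=k^D$. A network has $H\ge2$ hidden layers, integer strides $s_l\ge1$, and channel numbers $c_0=d$, $c_1=\dots=c_H=c$, $c_{H+1}=1$. On a signal $a_0=x:\mathbb Z^D\to\R^d$ it computes
\[
z_l(p)=\sum_{\tau\in T}W_{l,\tau}\,a_{l-1}(s_lp+\tau)+b_l,\qquad a_l=\sigma(z_l),\qquad f_\theta(x)=z_{H+1}(0),
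\]
where $\sigma=\max(\cdot,0)$ and $\theta=(W_l,b_l)_l\in\Theta$. We regard $W_l$ as a $c_l\times Nc_{l-1}$ matrix. With $S_l=s_1\cdots s_l$, the receptive field of position $p$ in layer $l$ is $S_lp+R_l$, where $R_0=\{0\}$ and $R_l=R_{l-1}+S_{l-1}T$. So $\mu(\theta):=f_\theta$ is a function on $(\R^d)^{R_{H+1}}$.

A \emph{channel} is a pair $(l,i)$. Its \emph{incoming vector} consists of its filter and its bias, and its \emph{outgoing vector} consists of the weights of layer $l+1$ that read it. A \emph{neuron} $\nu=(l,p,i)$ is a channel at a position that is connected to the output, and $z_\nu$ is its pre-activation. Its \emph{parents} are the neurons it reads. Its \emph{ancestors} are the neurons from which a path leads to it.

The function is unchanged if we permute the channels of a hidden layer, or multiply an incoming vector by $\lambda>0$ and the outgoing vector by $1/\lambda$. These operations generate a group $\cG$. We call $\theta$ \emph{identifiable} if $\mu^{-1}(f_\theta)=\cG\theta$, where the preimage is taken in all of $\Theta$.

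Let $\ell$ be the square loss on a finite data set and $\cL=\ell\circ\mu$. A \emph{gradient flow} is an absolutely continuous curve with $\dot\theta\in-\partial\cL(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. For each hidden channel it conserves \citep{du}
\[
\delta_{l,i}=|\text{outgoing vector}|^2-|\text{incoming vector}|^2 .
\]
The neural tangent kernel (NTK) is $K_\theta(x,x')=\langle\nabla_\theta f_\theta(x),\nabla_\theta f_\theta(x')\rangle$. We say that the NTK is \emph{parameter dependent at $\theta$} if there is a smooth curve through $\theta$ along which $f$ and $\delta$ are constant and $K(0,0)$ is strictly monotone. The points of such a curve represent the same function with the same invariants, but they learn a sample at $x=0$ at different speeds.

A \emph{random initialization} has independent centered Gaussian entries. In each layer the weights have one variance and the biases have another. These variances are arbitrary positive numbers.

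\subsection{Main contributions}

We prove the following.
\begin{itemize}
\item A deterministic criterion for the identifiability of deep ReLU convolutional networks (Theorem~\ref{thm:crit}). On the identifiable set, gradient flow is a Riemannian gradient flow on function space for every value of $\delta$ (Proposition~\ref{prop:metric}).
\item Random networks that downsample regularly are identifiable up to a depth that is almost exponential in their width, and the order of the required number of input channels is sharp (Theorem~\ref{thm:stride}).
\item For strided networks with $D\ge2$ and $d\ge c$, a single metric describes training on a ball around the initialization whose radius depends on neither width nor depth (Theorem~\ref{thm:ball}).
\item For stride one, the threshold does not depend on the depth if $D\ge2$, and it is almost linear in the depth if $D=1$ (Theorem~\ref{thm:one}).
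\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\textbf{ReLU architecture}&\textbf{Threshold for $d$}&\textbf{Depths covered}\\\hline
regular downsampling, any $D$&$\log c$&$H\le\exp(c/\log^{10}c)$\\
stride one, $D\ge2$&$\log c$&$H\le c^{1/10}$\\
stride one, $D=1$&$H\log c$, up to a factor $\log H$&$H\le c^{1/10}$
\end{tabular}
\caption{Thresholds up to constants. With high probability, a random network is identifiable above the threshold and has a parameter dependent NTK below it.}
\end{table}

\subsection{Relation to previous works}

\paragraph{Dynamics on function space.}
\citet{marcotte} show that ReLU networks have intrinsic dynamics in the coordinates of the path lifting, and \citet{leroy} study the level sets of $\delta$. These works quotient by the known symmetries. To reach function space one must show that there are no others, which is our task here. Once this is done, Proposition~\ref{prop:metric} adapts the arguments of these papers and of \citet{akr}.

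\paragraph{Identifiability of ReLU networks.}
The idea of reading weights off the bends of the zero sets of neurons is due to \citet{rolnick} and \citet{phuong}. For fully connected networks, \citet{glr} construct a set of positive measure without hidden symmetries. \citet{grillo} obtain an open set that is identifiable among all parameters whenever all widths are at least two. These are existence results and do not say how likely identifiability is. The experiments of \citet{glr} indicate that it becomes likely with growing width and input dimension, and unlikely with growing depth. Among convolutional networks, identifiability has been studied for polynomial activations \citep{shahverdi}. We know of no earlier identifiability theorem for random deep ReLU convolutional networks. The extra symmetries and conservation laws of always active neurons, which we use for the negative results, appear in \citet{gegen}.

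\paragraph{Random deep networks.}
We use the arc-cosine formula of \citet{cho}, the resulting $1/l$ decay of angles \citep{hayou}, and the description of receptive fields by random walks \citep{luo}. Local near-linearity of random ReLU networks underlies work on adversarial examples \citep{bartlett}. We need a uniform version with weight sharing. We reach exponential depth by restarting the argument inside the network.

\section{FROM THE FUNCTION TO THE METRIC}\label{sec:det}

Neurons at position $0$ are called \emph{corner neurons}. They are the only neurons that depend on the first coordinate $x_\circ$ of pixel $0$. Let $O_l$ be the open set of inputs at which each of the layers $1,\dots,l-1$ has an active corner neuron, that is, one with $z_\nu>0$. Let $\tau^*=(k-1,\dots,k-1)$.

\begin{definition}
A parameter $\theta$ is \emph{crossing} if the following hold.
\begin{itemize}
\item[(C1)] The vectors $v_0=(1,0,\dots,0)\in\R^d$ and $v_l=\sigma(W_{l,\tau^*}v_{l-1})$, $1\le l\le H$, are nonzero.
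\item[(C2)] For each $2\le l\le H$ there is a contractible open semialgebraic set $U\subseteq O_l$ with this property. Every corner neuron $\nu$ of layer $l$ has connected sets $P^\pm\subseteq U$ on which $\pm z_\nu>0$. Every parent $\iota$ of $\nu$ has connected sets $Q^\pm\subseteq U$ on which $\pm z_\iota>0$, and each of $Q^\pm$ meets each of $P^\pm$.
\end{itemize}
\end{definition}

These conditions involve only signs, so uniform approximation suffices to verify them.

\begin{theorem}\label{thm:crit}
There is a proper $\cG$-invariant algebraic subset $\cZ\subset\Theta$ such that every crossing parameter outside $\cZ$ is identifiable, and the set $\Omega$ of all identifiable parameters outside $\cZ$ is open.
\end{theorem}

All proofs are in the Appendix. Put $\cM=\mu(\Omega)$, and let $\Omega_\delta$ be the set of points of $\Omega$ with invariants $\delta$.

\begin{proposition}\label{prop:metric}
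The set $\cM\cong\Omega/\cG$ is a manifold of dimension $\dim\Theta-cH$. For every $\delta\in\R^{cH}$, the map $\mu:\Omega_\delta\to\cM$ is a smooth covering of degree $(c!)^H$. Let $V\subseteq\Omega_\delta$ be an open set on which $\mu$ is injective. Then $g=(d\mu\,d\mu^\top)^{-1}$ is a Riemannian metric on $\mu(V)$ that does not depend on the data. For every gradient flow, $v=\mu(\theta)$ satisfies
\begin{equation}\label{eq:flow}
\dot v\in-g^{-1}\partial\ell(v)
\end{equation}
at almost all times with $\theta(t)\in V$. If $\delta_{l,i}$ does not depend on $i$, the same holds with $V=\Omega_\delta$, and $g$ is defined on all of $\cM$.
\end{proposition}

Evaluating $g^{-1}$ on the differentials of $v\mapsto v(x)$ and $v\mapsto v(x')$ gives $K_\theta(x,x')$.

\begin{remark}
The sheets of the covering are the ways of assigning the numbers $\delta_{l,i}$ to the channels of a function. The initialization selects one of them, and different sheets can have different NTKs. The same proviso is needed in the higher-dimensional theorem of \citet{akr} when two layers can be exchanged. The exchange preserves the NTK, but the rescaling that restores a nonzero $\delta$ in general does not.
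\end{remark}

\section{STRIDES LARGER THAN ONE}\label{sec:stride}

Fix $\kappa\ge1$. A network \emph{downsamples regularly} if among any $\kappa$ consecutive hidden layers at least one has stride larger than one. From now on, $C,C_0,C_1$ and $\eta$ are positive constants that depend only on $k$, $D$ and $\kappa$. The value of $C$ may change from line to line.

\begin{theorem}\label{thm:stride}
There is $C_0$ with the following property. Let the network downsample regularly, let $c\ge C_0$, and let $\theta$ be a random initialization. Each of the following conclusions holds with probability at least $1-1/c$.
\begin{itemize}
\item[a)] If $d\ge C_0\log c$ and $H\le\exp(c/\log^{10}c)$, then $\theta\in\Omega$. In particular, $\theta$ is identifiable.
\item[b)] If $d\le(\log c)/C_0$ and $H\le\exp(c/\log^{10}c)$, then $\theta$ is not identifiable and the NTK is parameter dependent at $\theta$.
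\item[c)] If $H\ge e^{C_0c}$, then $\theta$ is not identifiable, whatever the value of $d$.
\end{itemize}
\end{theorem}

At these depths the errors of a layer-by-layer concentration argument would accumulate. Downsampling lets us avoid them. The response to a single pixel occupies a bounded number of positions in every layer. By homogeneity and translation equivariance, we can place well separated copies of this response in any layer, with arbitrary positive amplitudes. These amplitudes act as a fresh input. To verify (C2) in layer $l$, it is then enough to control the preceding $O(\log c)$ layers.

As $\Omega$ is open, part a) gives \eqref{eq:flow} on an initial time interval. The next result bounds the length of such an interval from below.

\begin{theorem}\label{thm:ball}
There are $C_0,\eta$ with the following property. Let $D\ge2$, let all strides be larger than one, and let $d\ge c\ge C_0$ and $H\le e^{c/C_0}$. Let $\theta^0$ be a random initialization with weight variances $2/(Nc_{l-1})$, and put
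\[
B=\{\theta:\ \|W_l-W_l^0\|_{\rm op}<\eta\ \text{ for all }l\le H\}.
\]
With probability at least $1-e^{-c/C_0}$, we have $B\setminus\cZ\subseteq\Omega$, and $\mu$ is injective on $B\cap\Omega_\delta$ for every $\delta$. On this event there is one metric $g$ such that, for all data, every gradient flow from $\theta^0$ satisfies \eqref{eq:flow} at almost all times $t<\eta^2/\cL(\theta^0)$ with $\theta(t)\notin\cZ$.
\end{theorem}

Here $\|W^0_l\|_{\rm op}$ is of order one. So every hidden layer may move by a fixed fraction of its size, and the NTK is not required to stay close to its initial value.

\section{ALL STRIDES EQUAL TO ONE}\label{sec:one}

Put $\Lambda=1$ if $D\ge2$, and $\Lambda=H$ if $D=1$.

\begin{theorem}\label{thm:one}
There is $C_0$ with the following property. Let all strides be one, let $c\ge\max(C_0,H^{10})$, and let $\theta$ be a random initialization. Each of the following conclusions holds with probability at least $1-1/c$.
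\begin{itemize}
\item[a)] If $d\ge C_0\Lambda\log c$, then $\theta\in\Omega$. In particular, $\theta$ is identifiable.
\item[b)] If $d\le\dfrac{\Lambda\log c}{C_0\log(2\Lambda)}$, then $\theta$ is not identifiable and the NTK is parameter dependent at $\theta$.
\end{itemize}
\end{theorem}

Most paths into a neuron of layer $l$ start in a central region of only about $l^{D/2}$ pixels. This would be too few for $D=2$ and $D=3$. For part a) we therefore use inputs whose amplitude grows towards the boundary, so that a fixed fraction of the whole receptive field contributes.

In part b) we find two channels of one layer that are active on \emph{every} input. They form a linear layer of width two inside the nonlinear network. This reintroduces the parameter dependence that \citet{akr} exhibit for unbalanced fully connected linear networks.

\section{CONCLUSION}

The Riemannian description of training extends from linear to deep ReLU convolutional networks. With strides larger than one, or on signals of dimension at least two, logarithmically many input channels suffice throughout the stated ranges of depth. One-dimensional networks of stride one need a number of input channels that grows almost linearly with the depth.

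We do not claim that a gradient flow stays in $\Omega$ forever. Identifiability refers to the function on the whole input space, and our proofs use inputs of large norm. We also leave open the factor $\log H$ for $D=1$, the factor $\log^{10}c$ in Theorem~\ref{thm:stride}, and the case of stride one beyond depth $c^{1/10}$.

\appendix
\section{PROOFS}

\subsection{Proofs of Section \ref{sec:det}}

\subsubsection{General position under weight sharing}

For a set $A$ of hidden neurons, let $z^A_\nu$ be the affine function of $x$ obtained by replacing $\sigma$ with the identity on $A$ and with zero elsewhere. If $A$ is the set of active neurons at $x$, then $z_\nu(x)=z^A_\nu(x)$. Put $Y_\nu=\{z_\nu=0\}$. We call $\theta$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Fix $A$, a starting neuron or input coordinate, and a final neuron. If some path joins them with all intermediate neurons in $A$, then the sum over these paths of the products of their weights is nonzero.
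\item[(R2)] The common zero set of $n$ distinct hidden neurons has codimension at least $n$ if $n\le2$, and also if $n=3$ and they do not all belong to one channel.
\end{itemize}
Regularity is semialgebraic and $\cG$-invariant. For fully connected networks, genericity of (R2) is known \citep{masden}. Here the neurons of a channel share their bias, so another argument is needed.

\begin{lemma}\label{lem:reg}
Almost every $\theta$ is regular.
\end{lemma}

\begin{proof}
Let the entries of $\theta$ be algebraically independent over $\mathbb Q$. The sums in (R1) are nonzero polynomials with integer coefficients, so (R1) holds.

For (R2), let $x$ be a common zero and $A$ its active set. We drop the superscript $A$. There are finitely many sets $A$, so it suffices to show that the linear parts of the $n$ affine functions $z_\nu$ are independent. Otherwise, as these functions vanish at $x$, there is a nontrivial relation $\sum\lambda_\nu z_\nu=0$ with coefficients in the field $\mathbb F$ generated by the weights.

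The constant term of $z_\nu$ is its own bias plus an $\mathbb F$-linear combination of biases of earlier layers. Hence, in any relation over $\mathbb F$, the coefficients sum to zero within each channel of the deepest layer that occurs. In particular no $z_\nu$ is identically zero. Also, our relation must have the form $z_1-z_2=\lambda z_3$, where neurons $1$ and $2$ share a channel, and either $\lambda=0$ or neuron $3$ lies in an earlier layer. Put $V=\R\lambda z_3$. If $V\ne0$, then $z_3$ is nonconstant. Moreover $z_1\notin V+\R$, since otherwise evaluation at $x$ would give $z_1\in V$, a relation of the kind just excluded.

Call two distinct neurons of one channel a \emph{bad pair} if their affine functions $y_1,y_2$ satisfy $y_1-y_2\in V$ and $y_1\notin V+\R$. We allow input coordinates as layer $0$. Choose a bad pair in the earliest possible layer $m$. If $V\neq0$ and neuron $3$ lies in a layer $\ge m$, then its bias does not occur in $y_1-y_2$, so $y_1=y_2$. In every case, $y_1-y_2$ lies in a subspace $V'\in\{0,V\}$ that is defined over the field $\mathbb K$ generated by the parameters of the layers $<m$.

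For $m=0$ we have $V'=0$, which is absurd. For $m\ge1$, write $y_a=\sum_jw_j\varphi_{a,j}+b$. Here $w$ is the common filter, and $\varphi_{a,j}$ is an input coordinate, the affine function of a parent in $A$, or zero for a parent outside $A$. The $\varphi_{a,j}$ are defined over $\mathbb K$, and the $w_j$ are linearly independent over $\mathbb K$. So $\varphi_{1,j}-\varphi_{2,j}\in V'$ for all $j$. For some $j$ we have $\varphi_{1,j}\notin V+\R$, and then $\varphi_{2,j}\notin V+\R$. Both functions are nonzero, so they form a bad pair in layer $m-1$, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:crit}}

\begin{lemma}\label{lem:among}
If $\theta,\theta'$ are regular, $\theta$ is crossing, and $f_\theta=f_{\theta'}=:f$, then $\theta'\in\cG\theta$.
\end{lemma}

\begin{proof}
Primes refer to $\theta'$. Let $\Sigma$ be the union, over both networks, of the common zero sets of the triples in (R2). It is a closed polyhedral set of codimension at least three.

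Let $q_i$ be the coordinatewise largest pixel of $R_i$. It does not belong to $R_{i-1}$, and it reaches position $0$ of layer $i$ only through the taps $\tau^*$. If its first coordinate $\lambda$ tends to $+\infty$ while all other coordinates are fixed, then
\begin{equation}\label{eq:far}
z_i(0)/\lambda\longrightarrow W_{i,\tau^*}v_{i-1}.
\end{equation}
By (C1) and (R1), all entries of this limit are nonzero. Taking $i=H+1$ shows that $\theta'$ satisfies (C1) too.

We argue by induction on $l=1,\dots,H+1$. The hypothesis is that, after applying an element of $\cG$ to $\theta'$, the layers $\le l-2$ agree, and the incoming vector of each channel of layer $l-1$ agrees up to sign. It is empty for $l=1$. It implies $z'_\iota=\pm z_\iota$ in all layers $<l$. First let $l\le H$, and let $\nu$ be a corner neuron of layer $l$.

\emph{Step 1. If $x\in Y_\nu\cap O_l$ and no ancestor of $\nu$ vanishes at $x$, then a corner neuron of $\theta'$ in layer $l$ vanishes at $x$.}

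This statement involves only the pixels in $R_l$. So we may successively increase the first coordinates of $q_{l+1},\dots,q_H$. By \eqref{eq:far}, we can arrange that in both networks no corner neuron of the layers $l+1,\dots,H$ vanishes at $x$, and that each of these layers has an active one.

Near $x$, the function $z_\nu$ is affine, and $\partial z_\nu/\partial x_\circ\ne0$ by (R1). By (R2), there are points $\tilde x\in Y_\nu$ arbitrarily close to $x$ at which no other hidden neuron of $\theta$ vanishes. Near $\tilde x$, the function $f$ is affine plus $\gamma\sigma(z_\nu)$, and $\gamma\ne0$ by (R1). So $f$ has a kink at $\tilde x$ as a function of $x_\circ$. Therefore a hidden corner neuron of $\theta'$ vanishes at $\tilde x$. It is not in a layer $>l$ by construction, and not in a layer $<l$ by the induction hypothesis. Now let $\tilde x\to x$.

\emph{Step 2. For each $x\in(Y_\nu\cap O_l)\setminus\Sigma$ there are a corner neuron $\nu'$ of layer $l$ and $\lambda\ne0$ with $z'_{\nu'}=\lambda z_\nu$ near $x$.}

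At most one ancestor of $\nu$ vanishes at $x$. If none does, all corner neurons of layer $l$ are affine near $x$ in both networks. By Step 1, the piece of hyperplane $Y_\nu$ is covered by finitely many affine zero sets $Y'_{\nu'}$. It lies in one of them, so $z'_{\nu'}=\lambda z_\nu$.

Suppose that the ancestor $\iota$ vanishes. Near $x$, the function $u=z_\iota$ is affine, and $z_\nu=v+\gamma\sigma(u)$ with $v$ affine. By (R2), $u$ and $v$ have independent linear parts. So $Y_\nu$ consists of two half-hyperplanes, one on each side of $\{u=0\}$. Since $z'_\iota(x)=0$ and $x\notin\Sigma$, at most one corner neuron $\nu'$ of $\theta'$ in layer $l$ vanishes at $x$. By Step 1 there is one, and it vanishes on both half-hyperplanes. It is affine on both sides, so it equals $\lambda_\pm z_\nu$ on $\{\pm u\ge0\}$. Restricting to $u=0$ gives $\lambda_+=\lambda_-$.

In both cases (R2) shows that $\lambda\neq0$ and that the pair $(\nu',\lambda)$ is unique. Hence this pair is locally constant on $(Y_\nu\cap O_l)\setminus\Sigma$. For $l=1$ it follows that the incoming vectors of $\nu'$ and $\nu$ are proportional. In Steps 3 and 4 let $l\ge2$.

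\emph{Step 3. Some connected component $\Gamma$ of $(Y_\nu\cap U)\setminus\Sigma$ meets $Y_\iota$ for every parent $\iota$.}

The open set $X=U\setminus\Sigma$ is connected and simply connected, as $\Sigma$ has codimension at least three. Enlarge $P^\pm$ and $Q^\pm$ to the components of $U\cap\{\pm z_\nu>0\}$ and $U\cap\{\pm z_\iota>0\}$ that contain them, and then remove $\Sigma$. They remain connected, and their four intersections remain nonempty.

If $F_1,F_2$ are disjoint closed subsets of $X$, the Mayer--Vietoris sequence and $H_1(X)=0$ show that
\[
H_0(X\setminus(F_1\cup F_2))\to H_0(X\setminus F_1)\oplus H_0(X\setminus F_2)
\]
is injective. So if $F_1\cup F_2$ separates two points, then $F_1$ or $F_2$ does. The semialgebraic set $Y_\nu\cap X$ has finitely many components and separates $P^+$ from $P^-$. Hence one component $\Gamma$ separates them. Each of $Q^\pm$ is connected and meets $P^+$ and $P^-$, so it meets $\Gamma$. Thus $z_\iota$ takes both signs on $\Gamma$, and so it vanishes there.

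\emph{Step 4. Comparison of the filters.}

Let $(\nu',\lambda)$ be the pair attached to $\Gamma$, and let $(w,b)$ and $(w',b')$ be the incoming vectors of $\nu$ and $\nu'$. Let $I$ be the set of parents whose channel has its sign reversed in $\theta'$. Since $\sigma(-z)=\sigma(z)-z$, near $\Gamma$ we have
\begin{equation}\label{eq:compare}
0=z'_{\nu'}-\lambda z_\nu=\sum_\iota(w'_\iota-\lambda w_\iota)\sigma(z_\iota)-\sum_{\iota\in I}w'_\iota z_\iota+b'-\lambda b.
\end{equation}
Near a point of $\Gamma\cap Y_\iota$, the only non-affine function on the right is $\sigma(z_\iota)$. Hence $w'=\lambda w$, and $\sum_{\iota\in I}w_\iota z_\iota$ is constant near $\Gamma$. Differentiate it in $x_\circ$ at a nearby point where no hidden neuron vanishes. The result is a sum as in (R1), over the paths through active corner neurons of the layers $\le l-2$ and through $I$. Since $\Gamma\subseteq O_l$, such a path exists if $I\ne\emptyset$. So $I=\emptyset$ and $b'=\lambda b$.

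Thus layer $l-1$ agrees exactly, and $z'_{\nu'}=\lambda z_\nu$ everywhere. By (R2), the map $\nu\mapsto\nu'$ is injective. Permuting and rescaling layer $l$ gives the hypothesis for $l+1$.

For $l=H+1$, equation \eqref{eq:compare} holds everywhere with $\lambda=1$. Every parent $\iota$ of the output changes sign, by (C2) and translation. So $Y_\iota$ has codimension one and contains a point where no other hidden neuron vanishes. The argument of Step 4 applies, with the derivative taken in the nonempty set $O_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $n=\dim\Theta$. Let $\mathcal I$ be the set of regular $\theta$ such that every regular $\theta'$ with the same function lies in $\cG\theta$. Let $\mathcal E\subseteq\mathcal I$ consist of those $\theta$ that share their function with a non-regular parameter. Both sets are semialgebraic and $\cG$-invariant.

Every parameter can be rescaled so that all hidden incoming vectors have norm $0$ or $1$. The non-regular parameters normalized in this way form a set of dimension at most $n-cH-1$. Where all norms are $1$, this follows from Lemma~\ref{lem:reg} and scaling invariance. Elsewhere it holds because every incoming vector has at least two entries. Each such parameter shares its function with at most one orbit in $\mathcal I$, and orbits have dimension at most $cH$. Hence $\dim\mathcal E<n$.

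Let $\cZ$ be the Zariski closure of the union of the following sets:
\begin{itemize}
\item $\mathcal E$ and the non-regular parameters;
\item the boundary of the semialgebraic set of identifiable parameters;
\item the parameters with a zero entry, with two proportional incoming vectors in one layer, or with some $W_{l,0}$ not of full rank.
\end{itemize}
All of them are $\cG$-invariant and of dimension less than $n$. The theorem now follows from Lemma~\ref{lem:among}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:metric}}

\begin{proof}
By the choice of $\cZ$, the group $\cG$ acts freely on $\Omega$. Normalizing the hidden biases to $\pm1$ shows that $\Omega/\cG$ is the quotient of a manifold by a free action of a finite group of order $(c!)^H$.

For $t\in\R^{cH}$ let $e^t\theta$ be the rescaled parameter, and put $\Phi(t)=\frac12|e^t\theta|^2$. Then $\nabla\Phi(t)=-\delta(e^t\theta)$. The function $\Phi$ is a positive combination of exponentials of linear forms. These include $e^{2t_\chi}$ for every hidden channel $\chi$, $e^{2(t_{\chi'}-t_\chi)}$ for $\chi'$ in the layer after $\chi$, and $e^{-2t_\chi}$ for $\chi$ in layer $H$. So $\Phi$ has a positive definite Hessian and grows exponentially in all directions. Hence $\nabla\Phi$ is a diffeomorphism of $\R^{cH}$. Each rescaling orbit therefore meets $\Omega_\delta$ exactly once and transversally, which gives the covering.

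The map $\mu:\Omega\to\cM$ is a submersion, so $d\mu\,d\mu^\top$ is positive definite. The chain rule $\partial(\ell\circ\mu)\subseteq d\mu^\top\partial\ell$ \citep[Theorem~2.3.10]{clarke} gives \eqref{eq:flow}. If $\delta_{l,i}$ does not depend on $i$, the points of a fiber in $\Omega_\delta$ differ by permutations. These are isometries of $\Theta$, so they give the same $d\mu\,d\mu^\top$.
\end{proof}

\subsection{Estimates for random networks}

We use the inequalities of Bernstein, Dudley and Gordon, Gaussian concentration, and the norm bound for Gaussian matrices, all as in \citet{vershynin}.

Let $G_l$ be the standard Gaussian matrix obtained by dividing the entries of $(W_l,b_l)$ by their standard deviations. For $X=(x,x_*)$ with a scalar $x_*\ge0$, put $h_0=x$ and
\[
\varphi_l(p)=\Bigl(N^{-1/2}\bigl(h_{l-1}(s_lp+\tau)\bigr)_{\tau\in T},\ \beta_lx_*\Bigr),\qquad h_l(p)=\sqrt{2/c}\;\sigma\bigl(G_l\varphi_l(p)\bigr).
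\]
For a neuron $\nu=(l,p,i)$, let $y_\nu$ be the $i$-th entry of $G_l\varphi_l(p)$. We can choose deterministic $\beta_l>0$, layer by layer, such that $y_\nu(x,1)$ is a constant positive multiple of $z_\nu(x)$. All these maps are positively homogeneous in $X$.

We may also start the recursion at a layer $j$, from any $X=(h_j,x_*)$. Define Euclidean seminorms by
\[
\|X\|_{j,p}^2=|h_j(p)|^2,\qquad \|X\|_{i,p}^2=\frac1N\sum_{\tau\in T}\|X\|^2_{i-1,s_ip+\tau}+\beta_i^2x_*^2\quad(i>j).
\]
They are averages along the \emph{backward walk} $p_{i-1}=s_ip_i+\tau_i$, where the $\tau_i$ are independent and uniform in $T$. We write $\|X\|_\nu$ for the seminorm at the layer and position of $\nu$. If $d>c$, we use only the first $c$ input channels and delete the other columns of $G_1$.

\begin{lemma}\label{lem:conc}
Let $j<l\le j+t$. Fix a position of layer $l$, and consider only positions connected to it. Let $\cN$ be a fixed finite set of starting values at layer $j$, and let $0<\varepsilon\le1/(10t)$. With probability at least $1-C|\cN|^2N^{2t}e^{-c\varepsilon^2/C}$ the following hold.
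\begin{itemize}
\item[a)] For $j<i\le l$ we have $\|G_i\|_{\rm op}\le C\sqrt c$, and $\varphi_i(p)$ is $C^t$-Lipschitz for $\|\cdot\|_{i,p}$.
\item[b)] Let $j<i<l$. Let $\varphi,h$ and $\varphi',h'$ be the values of $\varphi_i(p),h_i(p)$ at $X,X'\in\cN$, and let $\alpha$ be the angle between $\varphi$ and $\varphi'$. Then
\[
\bigl||h|^2-|\varphi|^2\bigr|\le\varepsilon|\varphi|^2,\qquad \langle\mathbf 1,h\rangle\ge\tfrac12\sqrt c\,|h|,\qquad |h-h'|^2\le(1+\varepsilon)|\varphi-\varphi'|^2-\tfrac1{20}|\varphi||\varphi'|\alpha^3.
\]
\item[c)] For $j<i\le l$ and $X,X'\in\cN$, we have $\bigl||\varphi|^2-\|X\|_{i,p}^2\bigr|\le2\varepsilon t\|X\|_{i,p}^2$ and $|\varphi-\varphi'|\le2\|X-X'\|_{i,p}$.
\end{itemize}
The events in b) and c) do not involve $G_l$.
\end{lemma}

\begin{proof}
Part a) follows from the norm bound for Gaussian matrices. For b), condition on the earlier layers. Then $\E|h|^2=|\varphi|^2$ and $\E\langle\mathbf1,h\rangle=\sqrt{c/\pi}\,|\varphi|$. The arc-cosine formula \citep{cho} gives
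\[
\E|h-h'|^2=|\varphi-\varphi'|^2-\tfrac2\pi|\varphi||\varphi'|(\sin\alpha-\alpha\cos\alpha).
\]
From $\sin u\ge u(1-u/\pi)$ we get $\sin\alpha-\alpha\cos\alpha=\int_0^\alpha u\sin u\,du\ge\alpha^3/12$. The quantities $|h|^2$, $\langle\mathbf1,h\rangle/\sqrt c$ and $|h-h'|^2$ are averages of $c$ independent variables with subexponential norms at most $C|\varphi|^2$, $C|\varphi|$ and $C|\varphi-\varphi'|^2$. Bernstein's inequality and a union bound give b). Part c) follows from b) by induction on $i$.
\end{proof}

Now let $x_*=0$. Let $\xi_1,\dots,\xi_m$ be fixed signals of layer $j$ whose sets of nonzero coordinates are disjoint. They are orthogonal for all our seminorms. For $r>0$ and $u\in[-1,1]^m$, put
\[
X_u=\sum_{a=1}^m(1+ru_a)\xi_a .
\]

\begin{lemma}\label{lem:lin}
For every $0<\zeta<1$ there are $\eta,C_1$, depending also on $\zeta$, with the following property. Let $r=\eta/t$, and suppose that
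\begin{equation}\label{eq:size}
M\ge\log c,\qquad m\ge C_1t^2M,\qquad c\ge C_1t^6m(t+\log c).
\end{equation}
Let $\nu$ be a neuron in one of the layers $j+1,\dots,j+t$ with $\|X_0\|_\nu>0$, and put $\omega_a=\|\xi_a\|_\nu/\|X_0\|_\nu$. There is a vector $v^\nu\in\R^m$ with independent centered Gaussian entries of variances $\omega_a^2/m$. It is determined by the layers up to that of $\nu$, and it is independent of the layers before that of $\nu$. With probability at least $1-e^{-5M}$,
\begin{equation}\label{eq:lin}
\Bigl|\frac{y_\nu(X_u)}{r\sqrt m\,\|X_0\|_\nu}-\langle v^\nu,u\rangle\Bigr|\le\zeta\qquad\text{for all }u\in[-1,1]^m,
\end{equation}
and $h_i(p)\ne0$ at all $X_u$, for every position $(i,p)$ of an ancestor of $\nu$ with $i>j$ and $\|X_0\|_{i,p}>0$.
\end{lemma}

\begin{proof}
Normalize $\|X_0\|_\nu=1$. Take a net of the cube in the maximum norm, containing $0$, with mesh $c^{-2}C^{-t}$. Let $\cN$ consist of the corresponding $X_u$, together with a $\frac14$-net of the $\|\cdot\|_\nu$-unit sphere in the span of the $\xi_a$ with $\omega_a>0$. Then $\log|\cN|\le Cm(t+\log c)$. We apply Lemma~\ref{lem:conc} with $\varepsilon=r^3$. We choose $\eta$ small first and $C_1$ large afterwards. By \eqref{eq:size}, this application and each union bound below fail with probability at most $e^{-8M}$. The last assertion of the lemma follows from b) and c) on the net, and from a) between net points.

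\emph{Freezing the gates.} Let $\varphi^\circ$ denote the value of $\varphi_i(p)$ at $X_0$. Define $\psi_i(p)$ and $\tilde h_i(p)$ by the same recursion as $\varphi_i(p)$ and $h_i(p)$, but with $\sigma(g\cdot\psi)$ replaced by $1_{g\cdot\varphi^\circ>0}\,g\cdot\psi$ for each row $g$. These maps are linear in $X$. At positions with $\|X_0\|_{i,p}=0$ all vectors vanish. At the other positions $\varphi^\circ\neq0$, and $\E|\tilde h|^2=|\psi|^2$ given the earlier layers. By Bernstein's inequality, the first estimate of Lemma~\ref{lem:conc}c) therefore holds for $\psi$ as well.

At a net point $X_u$ we have $|\varphi-\varphi^\circ|\le2r\|X_0\|_{i,p}$. So the angle $\alpha$ between $\varphi$ and $\varphi^\circ$ is at most $Cr$. Write
\[
\sigma(g\cdot\varphi)-1_{g\cdot\varphi^\circ>0}\,g\cdot\psi=1_{g\cdot\varphi^\circ>0}\,g\cdot(\varphi-\psi)+\varrho .
\]
Then $|\varrho|\le1_F|g\cdot(\varphi-\varphi^\circ)|$, where $F$ is the event that $g\cdot\varphi$ and $g\cdot\varphi^\circ$ have different signs. This event has probability $\alpha/\pi$, and it depends only on the direction of the projection of $g$ to a plane. Hence $\E[1_F(g\cdot y)^2]\le C\alpha|y|^2$ for every vector $y$. Expanding the square gives
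\[
\E|h-\tilde h|^2\le(1+Cr)|\varphi-\psi|^2+Cr^3\|X_0\|_{i,p}^2 .
\]
By Bernstein's inequality with $\varepsilon=r^3$, the same bound holds for $|h-\tilde h|^2$ itself, with a larger $C$. We iterate over at most $t$ layers, using $tr=\eta$. At the position of $\nu$ this yields $|\varphi-\psi|^2\le Ctr^3=C\eta r^2$ for all net points $X_u$.

\emph{The linear term.} By the $\frac14$-net, the singular values of $\psi$ at the position of $\nu$ lie within $4\varepsilon t$ of $1$. Here we work on the span of the $\xi_a$ modulo the null vectors of $\|\cdot\|_\nu$. The polar decomposition gives a linear isometry $A$ with $\|\psi-A\|\le4\varepsilon t$, which depends only on the earlier layers. If $\psi$ is not injective, let $A$ be a fixed isometry.

Let $g$ be the row of $\nu$, and put $v^\nu_a=g\cdot A\xi_a/\sqrt m$. Given the earlier layers, $v^\nu$ has the stated law, so it is independent of them. With $E(u)=\varphi(X_u)-AX_u$,
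\[
y_\nu(X_u)=g\cdot AX_0+r\sqrt m\,\langle v^\nu,u\rangle+g\cdot E(u).
\]
The first term is standard Gaussian. Except with probability $2e^{-8M}$, its modulus is at most $4\sqrt M\le\zeta r\sqrt m/3$.

\emph{The remainder.} On the net, $|E(u)|\le C\sqrt\eta\,r$ and $|E(u)-E(u')|\le3r|u-u'|_\infty$. Dudley's inequality bounds the conditional expectation of $\max|g\cdot E(u)|$ by
\[
Cr\sqrt m\int_0^{C\sqrt\eta}\sqrt{\log(C/\rho)}\,d\rho\le\zeta r\sqrt m/6
\]
for small $\eta$. By Gaussian concentration, the maximum exceeds $\zeta r\sqrt m/3$ with probability at most $e^{-\zeta^2m/(C\eta)}\le e^{-8M}$. By Lemma~\ref{lem:conc}a), passing from the net to the cube costs at most $r/c\le\zeta r\sqrt m/3$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:stride}a) and \ref{thm:one}a)}

Since $\cZ$ is a null set, it suffices to show that $\theta$ is crossing.

Let $t=l-j\ge2$. A signal $\xi$ of layer $j$ \emph{feeds} the tap $\tau$ if
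\[
\|\xi\|^2_{l-1,\tau}\ge N^{-8}\|\xi\|_{l,0}^2>0 .
\]

\begin{lemma}\label{lem:count}
Fix a tap $\tau$.
\begin{itemize}
\item[a)] If the network downsamples regularly, every nonzero finitely supported signal $\xi$ of layer $j$ has at least $\frac12(3/2)^{\lfloor(t-1)/\kappa\rfloor}$ translates that feed $\tau$.
\item[b)] If all strides are one and $j=0$, a nonzero signal supported on one pixel has at least $(l/2)^D$ translates that feed $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Normalize $\sum_p|\xi(p)|^2=1$. Both $E(p)=\|\xi(\cdot-p)\|_{l,0}^2$ and $E_\tau(p)=\|\xi(\cdot-p)\|^2_{l-1,\tau}$ sum to one over $p$. In the backward walk, $p_{i-1}$ determines $\tau_i$ modulo $s_i$, and $p_{i-1},\tau_i$ determine $p_i$. So the walk from layer $l-1$ to layer $j$ ends at a given position with probability at most
\[
\prod_{j<i<l}\bigl(\lceil k/s_i\rceil/k\bigr)^D\le(2/3)^{\lfloor(t-1)/\kappa\rfloor}.
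\]
The same bound holds for $E_\tau(p)$. The set $\{E_\tau\ge E/2\}$ has $E_\tau$-mass at least $\frac12$, which proves a).

b) Let $D=1$, and let $\pi_i$ be the law of a sum of $i$ uniform taps. Then $\pi_{l-1}$ is log-concave on $\{0,\dots,n\}$, where $n=(k-1)(l-1)$, and its values there lie in $[k^{1-l},1]$. So $\log\pi_{l-1}$ has total variation at most $2(l-1)\log k$. Let $o(q)$ be its variation within distance $k-1$ of $q$. Each increment is counted for at most $2(k-1)$ values of $q$, so $\sum_qo(q)\le4n\log k$. Thus at least $(n+1)/2\ge l/2$ points $q$ have $o(q)\le8\log k$. For these points,
\[
\pi_l(q+\tau)=\frac1k\sum_{\tau'}\pi_{l-1}(q+\tau-\tau')\le k^8\pi_{l-1}(q),
\]
so pixel $q+\tau$ feeds $\tau$. For general $D$ the laws are products.
\end{proof}

\emph{Two preliminary events.} A standard Gaussian matrix with $c$ rows maps a fixed nonzero vector into the nonpositive orthant with probability $2^{-c}$. Let $e$ be the input with $x_\circ=1$ and all other coordinates zero. Except with probability $2H2^{-c}$, condition (C1) holds and $h_i(0)\ne0$ at $(e,0)$ for all $i\le H$.

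\emph{Choice of the signals.} Put $\zeta=N^{-7}/20$, and take $\eta,C_1$ from Lemma~\ref{lem:lin}. Fix $2\le l\le H$. We choose $j$ and $M$ below, and put $t=l-j$, $m_0=\lceil C_1t^2M\rceil$ and $m=Nm_0+1$. We want disjointly supported signals $\xi_1,\dots,\xi_m$ of layer $j$ such that $\xi_1(0)\ne0$ and each tap is fed by at least $m_0$ of them. We then scale them so that $\|\xi_a\|_{l,0}=1$.

\emph{Case 1: all strides are one, or $l\le t_0:=\lceil10\kappa\log c\rceil$.} Take $j=0$ and $M=\log c$. Use signals with a single nonzero coordinate, beginning with $e$. By Lemma~\ref{lem:count}, each tap is fed by at least $\min(d,c)\,l^2/(C\Lambda)$ coordinates, where we set $\Lambda=1$ for downsampling networks. This exceeds $m$ if $C_0$ is large, so the choice is possible. Moreover $t^6m(t+\log c)\le Cl^9\log^2c$. So \eqref{eq:size} holds for large $c$, both for $l\le c^{1/10}$ and for $l\le t_0$.

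\emph{Case 2: the network downsamples regularly and $l>t_0$.} Take $j=l-t_0$ and $M=\log(cH)$. Then $t^6m(t+\log c)\le CM\log^9c$ and $M\le2c/\log^{10}c$, so \eqref{eq:size} holds for large $c$.

Condition on the layers $\le j$, and let $\xi$ be the value of $h_j$ at $(e,0)$. We may assume $\xi(0)\neq0$. The receptive fields in the layers $\le j$ have diameter at most
\[
(k-1)\sum_{i<j}S_i\le\Delta S_j,\qquad\Delta=2\kappa(k-1),
\]
in the maximum norm. By Lemma~\ref{lem:count}a), at least $c^2$ translates $\xi(\cdot-p)$ feed any given tap. Since $m\le c$, we can choose the required translates greedily, starting with $p_1=0$, so that the $p_a$ have mutual distances larger than $\Delta$.

No receptive field in the layers $\le j$ then contains two of the pixels $S_jp_a$. So the translates have disjoint supports, and for all $\lambda_a>0$ the input $\bigl(\sum_a\lambda_ae(\cdot-S_jp_a),0\bigr)$ produces exactly
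\[
h_j=\sum_a\lambda_a\xi(\cdot-p_a).
\]
For $i\le j$, its vector $h_i(0)$ is $\lambda_1$ times that of $(e,0)$, and so it is nonzero.

In both cases, $X_u$ is produced by an input $(x_u,0)$ that is affine in $u$.

\emph{Verification of (C2).} Apply Lemma~\ref{lem:lin} to a corner neuron $\nu$ of layer $l$ and to a parent $\iota$. For $\nu$ we have $|\omega|_1=\sqrt m$. For $\iota$, all $\|\xi_a\|_\iota^2$ are at most $N$, and at least $m/(2N)$ of them are at least $N^{-8}$. Hence $|\omega|_1\ge N^{-7}\sqrt m$. The vectors $v^\nu$ and $v^\iota$ are independent. By Gaussian concentration, except with probability $Ce^{-m/C}$,
\[
|v^\nu|_1,\ |v^\iota|_1\ge10\zeta,\qquad|\langle v^\nu,\sign v^\iota\rangle|,\ |\langle v^\iota,\sign v^\nu\rangle|\le2\zeta .
\]
We take $C_1$ large enough that this probability is at most $e^{-5M}$. Inside the cube, put
\[
P^\pm=\{\pm\langle v^\nu,u\rangle\ge2\zeta\},\qquad Q^\pm=\{\pm\langle v^\iota,u\rangle\ge2\zeta\}.
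\]
These sets are compact and convex. By \eqref{eq:lin}, $\pm y_\nu>0$ on $P^\pm$ and $\pm y_\iota>0$ on $Q^\pm$. The four points $\frac12(\pm\sign v^\nu\pm\sign v^\iota)$ lie in the four intersections. Since $\xi_1(0)\ne0$, we also have $h_i(0)\ne0$ at $(x_u,0)$ for all $u$ and all $i<l$.

By compactness, these strict inequalities persist at $(x_u,1/\lambda)$ for large $\lambda$. By homogeneity, they hold for the network with biases at the inputs $\lambda x_u$. So (C2) holds with the images of $P^\pm$ and $Q^\pm$, and with $U$ a small convex neighborhood of the polytope $\{\lambda x_u\}$.

Each layer has $Nc^2$ pairs $(\nu,\iota)$, and each pair fails with probability at most $3e^{-5M}$. At most $c$ layers fall under Case 1. The total failure probability is at most
\[
2H2^{-c}+3Nc^2\bigl(c\cdot c^{-5}+H(cH)^{-5}\bigr)\le1/c .
\]
This completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:stride}b), c) and \ref{thm:one}b)}

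For Theorem~\ref{thm:stride}c), note that each channel in the layers $2,\dots,H$ has an entirely negative incoming vector with probability $2^{-Nc-1}$, independently of the others. If $H\ge e^{C_0c}$, such a channel exists with probability at least $1-1/c$. It is never active. Setting its outgoing vector to zero preserves the function and almost surely leaves the orbit.

For the two parts b), put $l=H$ in Theorem~\ref{thm:one} with $D=1$, and $l=2$ in all other cases.

\begin{lemma}\label{lem:on}
With probability at least $1-1/(2c)$, two channels of layer $l$ have pre-activations $z_1,z_2$ that are positive on all inputs, with $z_1/z_2$ bounded above and bounded away from zero.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of $X=(x,x_*)$ with $x\in(\R^d)^{R_l}$, $x_*\ge0$ and $\|X\|_{l,0}=1$. Its ambient dimension is $n=d|R_l|+1\le Cl^2\log c$. Take a net $\cN\subset\mathcal S$ with mesh $c^{-2}C^{-l}$, so that $\log|\cN|\le Cl^3\log^2c$. Apply Lemma~\ref{lem:conc} to the layers $1,\dots,l$ with $\varepsilon=1/(10l^3)$. Since $c\ge l^{10}$, it fails with probability at most $c^{-2}$ for large $c$. Let $\mathcal F$ be the set of values of $\varphi_l(0)$ on $\cN$. We bound its Gaussian width.

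\emph{Contraction.} Let $(p_i)$ be the backward walk from $p_l=0$. For $1\le t\le l$, let $N_t$ be the number of possible values of $p_{l-t}$. Define the unit vector
\[
\Pi_t(X)=\Bigl(\bigl(\mathbb P(p_{l-t}=p)^{1/2}\|X\|_{l-t,p}\bigr)_p,\ \bigl(\textstyle\sum_{l-t<i\le l}\beta_i^2\bigr)^{1/2}x_*\Bigr)\in\R^{N_t+1}.
\]
We claim that for $X,X'\in\cN$,
\begin{equation}\label{eq:contr}
|\Pi_t(X)-\Pi_t(X')|\le1/t\quad\Longrightarrow\quad|\varphi_l(0)-\varphi'_l(0)|\le C/t .
\end{equation}
This is trivial for $t=1$. Let $t\ge2$ and $l-t<i\le l$. Let $\varphi,\varphi'$ be the two vectors at $(i,p_i)$, let $\alpha$ be their angle, and put $u_i=\E|\varphi-\varphi'|^2$. In this paragraph, expectations are over the walk.

The reverse triangle inequality gives $\E(\|X\|_{i,p_i}-\|X'\|_{i,p_i})^2\le1/t^2$. With Lemma~\ref{lem:conc}c) we obtain
\[
\E(|\varphi|-|\varphi'|)^2\le4/t^2,\qquad\E|\varphi||\varphi'|\le2,\qquad u_i\le8 .
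\]
Since $|\varphi-\varphi'|^2\le(|\varphi|-|\varphi'|)^2+|\varphi||\varphi'|\alpha^2$, H\"older's inequality yields
\[
\E|\varphi||\varphi'|\alpha^3\ge2^{-1/2}(u_i-4/t^2)_+^{3/2}.
\]
For $i<l$, Lemma~\ref{lem:conc}b) now gives
\[
u_{i+1}\le u_i-\tfrac1{30}(u_i-4/t^2)_+^{3/2}+e_i,\qquad e_i=8\varepsilon+\beta_{i+1}^2(x_*-x'_*)^2 .
\]
The sum of the $e_i$ over $l-t<i<l$ is at most $2/t^2$. The numbers $\gamma_i=u_i-4/t^2-\sum_{l-t<i'<i}e_{i'}$ satisfy $\gamma_{i+1}\le\gamma_i-(\gamma_i)_+^{3/2}/30$. If $\gamma_l>0$, they are all positive, and $\gamma_i^{-1/2}$ increases by at least $1/60$ in each step. Hence $\gamma_l\le3600/(t-1)^2$, which proves \eqref{eq:contr}.

\emph{Gaussian width.} By \eqref{eq:contr}, the set $\mathcal F$ is covered by $(Ct)^{N_t+1}$ balls of radius $C/t$, for each $t\le l$. By Lemma~\ref{lem:conc}c), it is also covered by $(C/\rho)^n$ balls of any radius $\rho\le1$. For a standard Gaussian vector $g$, Dudley's inequality gives
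\[
w:=\E\max_{\varphi\in\mathcal F}|g\cdot\varphi|\le C\sum_{t=1}^l\frac{\sqrt{N_t\log2t}}{t^2}+C\frac{\sqrt{n\log2l}}{l}.
\]
The sum is bounded by a constant: either $l=2$, or $D=1$ and $N_t\le kt$. Hence the assumption on $d$ gives $w^2\le C+(C/C_0)\log c$.

\emph{Always active channels.} Consider the unit vector $o=2^{-1/2}((Nc)^{-1/2}\mathbf1,1)$. By the bound on $\langle\mathbf1,h\rangle$ in Lemma~\ref{lem:conc}b), every $\varphi\in\mathcal F$ satisfies
\[
\langle o,\varphi\rangle\ge|\varphi|/(3\sqrt N)\ge1/(6\sqrt N).
\]
Write $g=g_0o+g^\perp$. By Markov's inequality, $\max_{\mathcal F}|g^\perp\cdot\varphi|\le2w$ with probability at least $\frac12$. Independently, $g_0\ge6\sqrt N(2w+2)$ with probability at least $e^{-C(1+w^2)}$. For large $C_0$, a row $g$ of $G_l$ thus satisfies $g\cdot\varphi\ge2$ on $\mathcal F$ with probability at least $c^{-1/2}$.

The rows are independent given the earlier layers. So at least two of them have this property, except with probability $c^{-2}$. By Lemma~\ref{lem:conc}a), these two rows satisfy $1\le g\cdot\varphi_l(0)\le C\sqrt c$ on all of $\mathcal S$. Homogeneity and translation finish the proof.
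\end{proof}

\emph{A curve with constant function and invariants.} Let $U$ be the matrix whose two rows are the incoming vectors of these channels. Let $V$ be the matrix whose rows are their outgoing vectors. The group $GL_2$ acts by $(U,V)\mapsto(AU,A^{-\top}V)$. By Lemma~\ref{lem:on}, the two channels remain active on all inputs when $A$ is near the identity. So the function is unchanged.

Let $\mathfrak p$ be spanned by the generators of the rescalings of all other hidden channels and by the symmetric $2\times2$ matrices. Its elements act on $\Theta$ by symmetric matrices. The quadratic forms $\langle\theta,S\theta\rangle$ with $S\in\mathfrak p$ include all $\delta_{i,i'}$, and also the entries of $VV^\top-UU^\top$. Let $R=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which acts on $\Theta$ antisymmetrically.

If the biases of the other hidden channels are nonzero and $U$ has rank two, then $S\mapsto S\theta$ is injective on $\mathfrak p$. So the bilinear form $\langle S\theta,S'\theta\rangle$ is positive definite. The implicit function theorem gives a curve
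\[
\theta(t)=e^{S(t)}e^{tR}\theta,\qquad S(t)\in\mathfrak p,\quad S(0)=0,
\]
along which all these quadratic forms are constant. The function is constant along it as well. The derivative $S=\dot S(0)$ is determined by the condition that $-S\theta$ is the orthogonal projection of $R\theta$ to $\mathfrak p\theta$. So $S$ is a rational function of $\theta$.

\emph{The NTK changes.} Almost surely no neuron vanishes at $x=0$. Except with probability $H2^{-c}$, every hidden layer has an active corner neuron there. Let $\mathcal A$ be the active set at $x=0$, and let $F(\theta)$ be the value at $x=0$ of the output $z^{\mathcal A}$. This polynomial in $\theta$ has nonnegative coefficients, and it agrees with $f_\theta(0)$ near our parameter. It is invariant under the rescalings and under $GL_2$, because $\mathcal A$ contains all neurons of the two channels. Hence
\[
K_{\theta(t)}(0,0)=|e^{-S(t)}e^{tR}\nabla F(\theta)|^2,\qquad \frac{d}{dt}\Big|_{t=0}K_{\theta(t)}(0,0)=-2\langle\nabla F,S\nabla F\rangle .
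\]
There are finitely many choices of $\mathcal A$ and of the two channels. So it remains to show, for each choice as above, that this rational function of $\theta$ is not identically zero.

We evaluate it at the following point. Let $V=0$. Let the first row of $U$ have bias $1$ and no other nonzero entry. Let the second row have a single nonzero entry, equal to $2$, on the weight of tap $0$ from a corner neuron in $\mathcal A$. Set all remaining parameters to $1$.

With $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, both $R\theta$ and $J\theta$ are supported on coordinates where $\theta$ vanishes. They are thus orthogonal to all rescaling directions. From $\langle R\theta,J\theta\rangle=-3$ and $|J\theta|^2=5$ we get $S=\frac35J$. Since $\nabla_UF=0$,
\[
\langle\nabla F,J\nabla F\rangle=-2\langle\nabla_{V_1}F,\nabla_{V_2}F\rangle,
\]
where $V_1,V_2$ are the rows of $V$. Both gradients are entrywise nonnegative. Both are positive on the weight of tap $0$ that leads to a corner neuron in $\mathcal A$, or to the output if $l=H$. So the rational function is nonzero at this point.

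Thus the NTK is parameter dependent at $\theta$ with probability at least $1-1/c$. By the proof of Proposition~\ref{prop:metric}, the orbit of a parameter without zero entries contains only finitely many points with given $\delta$. So $\theta$ is not identifiable. \qed

\subsection{Proof of Theorem \ref{thm:ball}}

\begin{proof}
Here we use all $d$ input channels and write $G_l=\sqrt{Nc_{l-1}/2}\,W_l^0$. Each of the two events below fails with probability at most $e^{-c/C}$ per layer. So both hold in all layers with the stated probability.

\emph{Signs.} For any ordered pair of distinct rows of $G_l$, there are at least $Nc_{l-1}/100$ columns in which the first exceeds $1$ and the second is below $-1$. This follows from Bernstein's inequality. A perturbation within $B$ changes at most $\eta^2Nc_{l-1}/2$ entries of a row by $1$ or more. For small $\eta$, this has two consequences. Every hidden filter of a parameter in $B$ has at least two weights of each sign. Also, for two parameters in $B$, filters of one layer with different indices never have the same sign pattern.

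Suppose that an element of $\cG$ maps a point of $B$ into $B$. Rescalings preserve signs, so by induction on the layers its permutations are trivial. By the proof of Proposition~\ref{prop:metric}, $\mu$ is then injective on $B\cap\Omega_\delta$.

\emph{Positive null signals.} Let $l\ge2$. Group the taps by their residues modulo $s_l$. There are $n\ge4$ classes. Let $A_l$ be the $c\times nc$ matrix whose blocks are the sums of the $G_{l,\tau}$ over the classes. For a standard Gaussian matrix $A$ of this size, Gordon's inequality gives
\[
\E\min_{|y|=1}\ \max_{u\ge0,\,|u|=1}\langle y,Au\rangle\ge\sqrt{nc/2}-\sqrt c-C .
\]
The columns of $A_l$ are those of such a matrix, multiplied by factors at least one. By Gaussian concentration, $|\sigma(A_l^\top y)|\ge\sqrt c/3$ for all unit vectors $y$.

A perturbation within $B$ changes $A_l$ by at most $N\eta\sqrt c$ in operator norm. For small $\eta$, the perturbed matrix therefore admits no $y\ne0$ with $A_l^\top y\le0$. By Stiemke's theorem of the alternative, it has a strictly positive kernel vector. This vector defines a strictly positive $s_l$-periodic signal that the convolution of layer $l$ maps to zero.

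\emph{Crossing.} Let $\theta\in B\setminus\cZ$. Each $W_{l,0}$ has full row rank. By triangularity, the convolution of layer $l$ is surjective onto the signals on any finite set of positions. For $l\ge2$, adding a multiple of the null signal makes the preimage strictly positive.

Fix $2\le l\le H$. Let $U_0$ be the open convex polyhedron on which all ancestors of position $0$ of layer $l$ in the layers $\le l-2$ are active. On $U_0$, the pre-activations of the $Nc$ parents form an affine map $Z:U_0\to\R^{Nc}$. By the preceding paragraph, $Z$ is surjective. It is open and has convex fibers, so preimages of connected open sets are connected.

Let $\mathcal O\subset\R^{Nc}$ be the set where some corner coordinate is positive, and put $U=Z^{-1}(\mathcal O)\subseteq O_l$. The sets $U$, $\mathcal O$ and $\mathcal O\cap\{\pm z_\iota>0\}$ are unions of convex sets with a common point, so they are contractible.

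Increasing a coordinate preserves $\mathcal O$. It drives $z_\nu$ monotonically to $+\infty$ or $-\infty$, according to the sign of its weight. Applying this to a path in $\mathcal O$ shows that $\mathcal O\cap\{\pm z_\nu>0\}$ is connected. Applying it with a coordinate other than $\iota$ shows that each of these two sets meets each of $\mathcal O\cap\{\pm z_\iota>0\}$. Taking preimages under $Z$ gives (C2).

\emph{Replacing (C1).} Condition (C1) need not hold on all of $B$, so we check that Lemma~\ref{lem:among} remains valid here without it. It was used only in Step 1, to choose the pixels outside $R_l$. We need a choice such that no corner neuron of the layers $l+1,\dots,H$ vanishes in either network, and such that $\theta$ has an active corner neuron in each of these layers.

Let $\theta'$ be regular with $f_{\theta'}=f_\theta$, and let $i\le H$. Let $\hat z$ denote pre-activations with all biases removed. We first construct an input $\xi$ supported in $R_i\setminus R_{i-1}$ for which $\hat z_i(0)$ has a positive entry and no entry of $\hat z_i(0)$ or $\hat z'_i(0)$ vanishes. We need this for $i\ge2$ only.

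Let $R^*_m=q_m-\sum_{n<m}S_n\{0,1\}^D$ for $m\le H+1$. These are the pixels reached through the taps in $T^*=\tau^*-\{0,1\}^D$. Since all strides are at least two, the paths through these taps form a tree. Apply Gordon's inequality as above to the submatrices $(G_{l,\tau})_{\tau\in T'}$, for all $T'\subseteq T^*$ with $|T'|\ge3$. Since $\sqrt{3/2}>1$, we may assume, after decreasing $\eta$, that each of them has a strictly positive kernel vector throughout $B$, for $2\le l\le H$. The same estimate shows that each has full row rank, and so maps the positive orthant onto $\R^c$. By the bound on the least singular value of a Gaussian matrix, we may also assume that $(W_{1,\tau})_{\tau\in T^*}$ has full row rank throughout $B$.

We claim that for $1\le m\le H$, the vector $\hat z_m(0)$ can be given any value by changing only the pixels in $R^*_m$. The same holds for $z_m(0)$, and at other positions by translation. The blocks $S_mp+R^*_m$ are disjoint, and the block of $p$ meets the receptive field of $p'$ only if $p'\ge p$ coordinatewise. For $m=1$ the claim is the rank condition. For the inductive step, the blocks of the positions $\tau\in T^*$ of layer $m-1$ affect no position in $T\setminus T^*$. Treating them in lexicographic order, we can prescribe arbitrary positive activations on $T^*$, and these yield any value of $\hat z_m(0)$.

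The blocks of layer $i-1$ at the positions $T^*\setminus\{0\}$ are disjoint from $R_{i-1}$. There are at least three of these positions, and their blocks affect no other position of $T$. Hence the inputs supported on these blocks form a linear space $L_i$, supported in $R_i\setminus R_{i-1}$, on which $\hat z_i(0)$ takes every value. In particular, all its entries are positive on a nonempty open subset $L_i^+$ of $L_i$.

We now treat $\theta'$. Fix $p^*$ with $S_ip^*+q_i=q_{H+1}$, and translate a generic $\xi\in L_i^+$ by $S_ip^*$. In constructing a point of $L_i^+$ we prescribed positive activations along the taps $\tau^*$. So, after shrinking $L_i^+$, the bias-free network $\theta$ has an active path from $q_{H+1}$ to position $p^*$ of layer $i$. For $m=i+1,\dots,H$ in turn, we extend this path to layer $m$ by changing only pixels outside the receptive field of its last position in layer $m-1$.

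To do so, we use the mirror image of the claim, with the taps $\{0,1\}^D$ in place of $T^*$, which holds on a further event of the same probability. It prescribes positive activations at the at least three taps $\{0,1\}^D\setminus\{\tau^*\}$. It changes no pixel in the receptive field of the tap $\tau^*$, and it makes all channels of layer $m$ at the next position of the path active. Finally, perturb the input generically.

By (R1), the bias-free function $\hat f=\lim_{\lambda\to\infty}f(\lambda\,\cdot)/\lambda$ then has a nonzero derivative in the first coordinate of $q_{H+1}$. This function is the same for both networks. So the bias-free network $\theta'$ also has an active path from $q_{H+1}$ to the output. The part of this path below layer $i$ depends only on the pixels in the receptive field of the tap $\tau^*$ of $(i,p^*)$.

The pixels of this field outside the support of $L_i$ were perturbed, so we have shown the following. Arbitrarily close to each point of $L_i^+$, on a dense open set of inputs on $R_i$, the bias-free network $\theta'$ has an active path from $q_i$ to all corner neurons of layer $i$. Take a point of $L_i^+$ near which all bias-free pre-activations of $\theta'$ are linear on $L_i$. In a polyhedral subdivision adapted to these pre-activations and to $L_i$, we may take it in the relative interior of a cell of full dimension in $L_i$. This cell is a face of a full-dimensional cell. On the latter, each entry of $\hat z_i'(0)$ is linear, and by (R1) it has a nonzero coefficient on the first coordinate of $q_i$. Since this coordinate direction belongs to $L_i$, no entry vanishes identically on the face. This gives the desired $\xi$.

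Adding $\lambda\xi$ to an input does not change the corner neurons of the layers $<i$. It gives $z_i(0)/\lambda\to\hat z_i(0)$ and $z'_i(0)/\lambda\to\hat z'_i(0)$, with both limits evaluated at $\xi$. Doing this for $i=l+1,\dots,H$ in turn replaces \eqref{eq:far} in Step 1. Thus $\theta\in\mathcal I\setminus\cZ$, in the notation of the proof of Theorem~\ref{thm:crit}, and so $\theta\in\Omega$.

\emph{The flow.} The loss $\cL$ is semialgebraic and locally Lipschitz. So every gradient flow satisfies $\int_0^t|\dot\theta|^2=\cL(\theta^0)-\cL(\theta(t))$ \citep[Lemma~5.2 and Theorem~5.8]{davis}. By the Cauchy--Schwarz inequality, $|\theta(t)-\theta^0|^2\le t\,\cL(\theta^0)$. Hence $\theta(t)\in B$ for $t<\eta^2/\cL(\theta^0)$. Proposition~\ref{prop:metric} with $V=B\cap\Omega_{\delta(\theta^0)}$ completes the proof.
\end{proof}

\end{document}
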